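\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\begin{document}

\begin{center}
{\bf A Self-Tuning Inexact Uzawa Algorithm\\
for Generalized Saddle-Point Problems and Its Convergence Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ito, Xiang and Zou proved that an inexact Uzawa iteration with two variable
relaxation parameters converges if a damping factor lies below a threshold
that depends on the spectra of the preconditioned blocks. We give a rule for
the two parameters that removes this hypothesis. It uses the same matrix and
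preconditioner actions per step, takes no spectral input, and converges
linearly for all symmetric positive definite preconditioners and every
semi-definite $(2,2)$ block. It is also faster. When the $(2,2)$ block
vanishes, the bound on the number of iterations per digit drops from order
$\kappa_1^2\kappa_2$ to order $\kappa_1+\sqrt{\kappa_1\kappa_2}$, where
$\kappa_1$ and $\kappa_2$ are the two preconditioned condition numbers. In
the worst case no constant parameters achieve a better order, even with full
knowledge of the spectra. We also enlarge the damping range for the original
rule and show that its order cannot be improved.
\end{abstract}

\section{Introduction}

This work concerns the iterative solution of
\begin{equation}\label{saddle}
\begin{pmatrix}A&B\\ B^t&-D\end{pmatrix}
\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},
\end{equation}
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (spd),
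$B\in\mathbb R^{n\times m}$, and $D\in\mathbb R^{m\times m}$ is symmetric
positive semi-definite. The Schur complement $S=B^tA^{-1}B+D$ is assumed to be
spd. For the origins of such systems see \cite{BGL}.

Given spd preconditioners $\hat A$ and $\hat S$, the inexact Uzawa iteration
with relaxation parameters $\omega_i,\tau_i$ reads
\begin{equation}\label{iter}
\begin{aligned}
f_i&=f-Ax_i-By_i, & r_i&=\hat A^{-1}f_i, & x_{i+1}&=x_i+\omega_ir_i,\\
g_i&=B^tx_{i+1}-Dy_i-g, & s_i&=\hat S^{-1}g_i, & y_{i+1}&=y_i+\tau_is_i .
\end{aligned}
\end{equation}
With constant parameters it is well understood
\cite{EG,BPV,Zul,CW,Notay}, but it converges only if the parameters, or
equivalently the preconditioners, are suitably scaled. Hu and Zou \cite{HZ01}
introduced variable parameters for $D=0$ and so removed the scaling of
$\hat S$, though not that of $\hat A$. The variants in \cite{HZ02,HZ06,LZ}
use sufficiently accurate inner solvers instead. Ito, Xiang and Zou
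\cite{IXZ} extended the rule of \cite{HZ01} to general $D$. With
$H=B^t\hat A^{-1}B+D$, it is the following.

\medskip\noindent{\bf Algorithm 1} (\cite{HZ01,IXZ}). Run \eqref{iter} with
$$
\omega_i=\frac{\ip{f_i}{r_i}}{\ip{Ar_i}{r_i}},\qquad
\tau_i=\theta_i\frac{\ip{g_i}{s_i}}{\ip{Hs_i}{s_i}},
$$
where $\theta_i$ is a damping factor. A parameter is set to $1$ if its
residual vanishes.

\medskip
Let $\lambda\le\lambda_0$ be the extreme eigenvalues of $\hat A^{-1}A$, and put
$$
\kappa_1=\frac{\lambda_0}{\lambda},\quad \kappa_2={\rm cond}(\hat S^{-1}H),\quad
\alpha=\frac{\kappa_1-1}{\kappa_1+1},\quad \beta=\frac{\kappa_2-1}{\kappa_2+1}.
$$
The main theorem of \cite{IXZ} (Theorem 3.1 there) gives convergence of
Algorithm 1 under the condition
\begin{equation}\label{old}
\theta_i(1+\beta)\delta_2<\frac{2(1-\alpha)}{1-\alpha+2c_1\alpha}
=\frac{2}{1+c_1(\kappa_1-1)} .
\end{equation}
Here $\delta_1H\le S\le\delta_2H$, and $c_1$ compares $B^tA^{-1}B$ with $S$ in
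a metric that depends on the iterate. For $D=0$ the condition is
$\theta_i<2\lambda/((1+\beta)\kappa_1)$. Thus a safe damping factor cannot be
chosen without a lower bound for $\lambda$ and an upper bound for $\kappa_1$.
Moreover, for $D=0$ the accompanying rate estimate
\cite[Theorem 3.2]{IXZ} is no better than $1-2/(\kappa_1^2\kappa_2)$.

We shall see in Section 4 that, as an upper bound on arbitrary damping
factors, \eqref{old} can be relaxed only by a constant factor in general. A
substantial improvement therefore calls for another rule. Ours is built from
the Rayleigh quotients
$$
a(r)=\frac{\ip{Ar}{r}}{\ip{\hat Ar}{r}},\qquad
b(s)=\frac{\ip{\hat A^{-1}Bs}{Bs}}{\ip{\hat Ss}{s}},\qquad
d(s)=\frac{\ip{Ds}{s}}{\ip{\hat Ss}{s}} .
$$
We write $a_i=a(r_i)$, $b_i=b(s_i)$, $d_i=d(s_i)$, with the value $0$ if the
argument vanishes. Algorithm 1 computes these already: its parameters are
$1/a_i$ and $\theta_i/(b_i+d_i)$. We need two more scalars. The first is
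$\nu_i=a(r_i+r_{i-1})$, with $\nu_i=\infty$ if $i=0$ or $r_i+r_{i-1}=0$. The
second is the energy
\begin{equation}\label{W}
W_i=\omega_i\Big(1-\frac{\omega_ia_i}2\Big)\ip{f_i}{r_i}
+\tau_i\Big(1-\frac{\tau_id_i}2\Big)\ip{g_i}{s_i}-\omega_i\tau_i\ip{r_i}{Bs_i}.
\end{equation}

\medskip\noindent{\bf Algorithm 2} (self-tuning inexact Uzawa algorithm).
Take any $x_0,y_0$ and any nonzero $f_*\in\mathbb R^n$, $g_*\in\mathbb R^m$. Set
$$
\hat a=\hat\lambda=a(\hat A^{-1}f_*),\quad \hat b=b(\hat S^{-1}g_*),\quad
\hat d=d(\hat S^{-1}g_*),\quad M=1,\quad j=0 .
$$
For $i=0,1,2,\dots$:
\begin{enumerate}
\item Perform the step \eqref{iter} with
\begin{equation}\label{rule}
\frac1{\tau_i}=\max\Big\{4\hat d,\ \frac{64\,\hat b}{M\hat\lambda}\Big\},\qquad
\frac1{\omega_i}=\max\{4\hat a,\ 8\tau_i\hat b\}.
\end{equation}
\item Test whether
\begin{equation}\label{test}
\omega_ia_i\le\tfrac12,\qquad \tau_id_i\le\tfrac12,\qquad
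\omega_i\tau_ib_i\le\tfrac14,\qquad \nu_i\ge\hat\lambda .
\end{equation}
\item If the test fails, replace $\hat a,\hat b,\hat d$ by
$\max\{\hat a,a_i\}$, $\max\{\hat b,b_i\}$, $\max\{\hat d,d_i\}$. If
$\nu_i<\hat\lambda$, also replace $\hat\lambda$ by $\nu_i/2$. Set $j=i+1$.
\item If the test holds and $i=j+M$, compare energies. If $W_i\le W_j/2$, set
$j=i$. Otherwise double $M$ and set $j=i+1$.
\end{enumerate}

No step is rejected or repeated. As in Algorithm 1, each step applies
$\hat A^{-1}$ twice and $\hat S^{-1}$ once. The iterates do not change if
$\hat A$ or $\hat S$ is multiplied by a positive number.

The rule is motivated by scalar models. There, stability limits $\omega a$,
$\tau d$ and the product $\omega\tau b$, while the speed depends on how this
product is split between $\omega$ and $\tau$. The integer $M$ is a guess for
the number of steps needed to halve the energy. Rule \eqref{rule} keeps just
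enough of the product in $\omega$ to meet the guess, and gives the rest to
$\tau$.

Let $\ell$ be the smallest eigenvalue of $\hat S^{-1}S$, and let $\bar b$ and
$\bar d$ be the maxima of $b(\cdot)$ and $d(\cdot)$. Define
\begin{equation}\label{K}
K=\max\Big\{\kappa_1,\ \sqrt{\frac{\bar b}{\lambda\ell}},\ \frac{\bar d}{\ell}\Big\}.
\end{equation}
Our main result, Theorem \ref{main}, states that Algorithm 2 always converges
and reduces the error by a factor $\varepsilon$ in
$O(K\log(2K/\varepsilon))$ steps. The order $K$ is never worse than the order
guaranteed in \cite{IXZ}, and for $D=0$ it is at most its square root.
Section 5 gives matching lower bounds.

That two {\it tuned} constant parameters can produce a square root of this
kind is known; see \cite{BPW} for exact solves with $A$, and \cite{ZWLG} for
related spectral estimates. What is new here is that the tuned order is
attained with no spectral information. The adaptive primal-dual methods of
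\cite{MP,CDY} find a stable step size by themselves, but leave the ratio of
the two steps to the user. Residual balancing \cite{Gold} adjusts this ratio,
with a proof of convergence but not of a gain in rate. Closest in spirit is
Fercoq \cite{Fer}, who tunes the ratio in a proximal primal-dual method by
monitoring the observed speed, given the norm of the coupling matrix.
Doubling a guess when progress stalls is a standard device \cite{Nes13}.
Searches by trial runs, at an additional search cost, are analysed for
strongly convex--strongly concave problems in \cite{KMZ}. Methods with
momentum and known constants depend more mildly on the first and third terms
of \eqref{K} \cite{KB}, but they are not of the form \eqref{iter}.

The following notation is used throughout.
\begin{center}
\begin{tabular}{lp{4.2in}}\hline
$|v|_G$ & $\ip{Gv}{v}^{1/2}$ for a symmetric positive semi-definite $G$\\
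$e_i^x,\ e_i^y$ & the errors $x-x_i$ and $y-y_i$\\
$E_i$ & $|e_i^x|_A^2+|e_i^y|_S^2$\\
$R_i$ & $\omega_i\ip{f_i}{r_i}+\tau_i\ip{g_i}{s_i}$\\
$\kappa_S$ & ${\rm cond}(\hat S^{-1}S)$\\
$C$ & an absolute constant, which may change from line to line\\ \hline
\end{tabular}
\end{center}

\section{Basic formulation}

\subsection{Errors and residuals}

Put $w_i=A^{-1}f_i-\omega_ir_i$. For any choice of parameters in \eqref{iter},
\begin{equation}\label{err}
f_i=Ae_i^x+Be_i^y,\qquad e_{i+1}^x=w_i-A^{-1}Be_i^y,\qquad g_i=Se_i^y-B^tw_i,
\end{equation}
and
\begin{equation}\label{res}
f_{i+1}=f_i-\omega_iAr_i-\tau_iBs_i,\qquad
g_{i+1}=g_i+\omega_{i+1}B^tr_{i+1}-\tau_iDs_i .
\end{equation}
Since $B^tA^{-1}B\le S$, we have
\begin{equation}\label{Bbound}
|Bv|_{A^{-1}}\le|v|_S,\qquad |B^tw|_{S^{-1}}\le|w|_A\qquad\text{for all }v,w.
\end{equation}
From $A^{-1}\le\hat A^{-1}/\lambda$ we get $b(s)/\lambda+d(s)\ge\ell$ for
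every $s\neq0$, and
\begin{equation}\label{Sbound}
\ell\hat S\le S\le(\bar b/\lambda+\bar d)\hat S\le2K^2\ell\hat S .
\end{equation}
Hence, at every step of Algorithm 2,
\begin{equation}\label{hats}
\lambda\le\hat a\le\lambda_0,\quad \frac\lambda2\le\hat\lambda\le\lambda_0,\quad
\hat b\le K^2\lambda\ell,\quad \hat d\le K\ell,\quad
\frac{\hat b}{\lambda}+\hat d\ge\ell .
\end{equation}
In particular the parameters \eqref{rule} are positive and finite.

\subsection{When the parameters are frozen}

Consider consecutive iterations with the same parameters $\omega,\tau>0$,
numbered $0,\dots,M$ for convenience. Introduce
$$
p_k=\sqrt\omega\,\hat A^{-1/2}f_k,\qquad q_k=\sqrt\tau\,\hat S^{-1/2}g_k,
$$
$$
\cA=\omega\hat A^{-1/2}A\hat A^{-1/2},\quad
\cB=\sqrt{\omega\tau}\,\hat A^{-1/2}B\hat S^{-1/2},\quad
\cD=\tau\hat S^{-1/2}D\hat S^{-1/2}.
$$
Then $R_k=|p_k|^2+|q_k|^2$, and \eqref{res} and \eqref{W} become
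\begin{gather}
p_{k+1}=p_k-\cA p_k-\cB q_k,\qquad q_{k+1}=q_k+\cB^tp_{k+1}-\cD q_k,\label{pq}\\
W_k=|p_k|^2-\tfrac12|p_k|_\cA^2+|q_k|^2-\tfrac12|q_k|_\cD^2-\ip{p_k}{\cB q_k}.\notag
\end{gather}
We write
$$
\bar p_k=\frac{p_k+p_{k+1}}2,\quad \bar q_k=\frac{q_k+q_{k+1}}2,\quad
X_k=\sum_{l<k}p_l,\quad Y_k=\sum_{l<k}q_l .
$$
Summing \eqref{pq} gives
\begin{equation}\label{sum}
\cB Y_k=p_0-p_k-\cA X_k,\qquad \cD Y_k=q_0-q_k+\cB^t(X_k+p_k-p_0).
\end{equation}

The first identity below is an energy identity of the type familiar from
three-level difference schemes \cite{Sam}. The second is a discrete form of
the equipartition argument for damped waves. Neither requires the
frozen iteration to be stable. This matters, because Algorithm 2 sees only
Rayleigh quotients along its own trajectory and cannot certify stability.

\begin{lem}\label{ident}
For $0\le k<M$,
\begin{equation}\label{id1}
W_{k+1}=W_k-2|\bar p_k|_\cA^2-2|\bar q_k|_\cD^2 .
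\end{equation}
Moreover, with $u=(p_0+p_M)/2$ and $v=(q_0+q_M)/2$,
\begin{equation}\label{id2}
\sum_{k<M}W_k=2\sum_{k<M}|\bar p_k|^2-\ip{u}{(I-\cA)X_M}+\ip{v}{Y_M}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{pq},
\begin{align*}
|p_{k+1}|^2-|p_k|^2&=-2\ip{\bar p_k}{\cA p_k}-\ip{p_k+p_{k+1}}{\cB q_k},\\
|q_{k+1}|^2-|q_k|^2&=-2\ip{\bar q_k}{\cD q_k}+\ip{p_{k+1}}{\cB(q_k+q_{k+1})}.
\end{align*}
Add these equations, and use
$2\ip{\bar p_k}{\cA p_k}=2|\bar p_k|_\cA^2+\frac12(|p_k|_\cA^2-|p_{k+1}|_\cA^2)$
and its analogue for $\cD$. This gives \eqref{id1}.

For \eqref{id2}, let $P=I-\cA$, so that $\cB q_k=Pp_k-p_{k+1}$. Using
\eqref{pq} and \eqref{sum} we find
\begin{align*}
\ip{q_{k+1}-q_k}{Y_k}
&=\ip{p_{k+1}}{p_0-p_k-\cA X_k}+\ip{q_k}{q_k-q_0}-\ip{\cB q_k}{X_k+p_k-p_0}\\
&=\ip{p_{k+1}-p_k}{PX_k}+\ip{q_k}{q_k-q_0}-\ip{Pp_k}{p_k-p_0}.
\end{align*}
Therefore $\Phi_k=\ip{q_0+q_k}{Y_k}-\ip{p_0+p_k}{PX_k}$ satisfies
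$$
\Phi_{k+1}-\Phi_k=\ip{q_k+q_{k+1}}{q_k}-\ip{p_k+p_{k+1}}{Pp_k}.
$$
The two terms on the right are
\begin{align*}
\ip{q_k+q_{k+1}}{q_k}&=2|q_k|^2-|q_k|_\cD^2+\ip{p_{k+1}}{\cB q_k},\\
\ip{p_k+p_{k+1}}{Pp_k}&=4|\bar p_k|^2-\ip{p_k+p_{k+1}}{p_k}+\ip{p_k+p_{k+1}}{\cB q_k},
\end{align*}
and $\ip{p_k+p_{k+1}}{p_k}=2|p_k|^2-|p_k|_\cA^2-\ip{p_k}{\cB q_k}$. Thus
$\Phi_{k+1}-\Phi_k=2W_k-4|\bar p_k|^2$. Summation, with $\Phi_0=0$, yields
\eqref{id2}.
\end{proof}

\begin{lem}\label{equiv}
If the test \eqref{test} holds at iteration $k$, then
$$
\tfrac12R_k\le W_k\le\tfrac54R_k,\qquad |p_k|_\cA^2+|q_k|_\cD^2\le W_k .
$$
\end{lem}

\begin{proof}
We have $|p_k|_\cA^2=\omega a_k|p_k|^2$, $|q_k|_\cD^2=\tau d_k|q_k|^2$ and
$|\cB q_k|^2=\omega\tau b_k|q_k|^2$. So \eqref{test} gives
$|p_k|_\cA^2+|q_k|_\cD^2\le R_k/2$ and $|\ip{p_k}{\cB q_k}|\le R_k/4$. Both
claims follow.
\end{proof}

\section{Convergence analysis}

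We first show that the guess $M$ never becomes much larger than $K$.

\begin{lem}\label{window}
Algorithm 2 does not double $M$ when $M\ge400K$. Consequently $M<800K$ at all
times.
\end{lem}

\begin{proof}
Suppose that the comparison in Step 4 is reached with $M\ge400K$. The
iterations $j,\dots,j+M$ then share the same parameters and all pass the
test. Renumber them $0,\dots,M$. From \eqref{rule} and \eqref{hats},
\begin{equation}\label{three}
\begin{gathered}
\omega\hat\lambda\ge\min\Big\{\frac1{8K},\frac8M\Big\}=\frac8M,\qquad
\frac1{\tau\ell}\le\max\Big\{4K,\frac{128K^2}{M}\Big\}=4K,\\
\frac1{\omega\tau\lambda\ell}
=\max\Big\{\frac{4\hat a}{\lambda\tau\ell},\frac{8\hat b}{\lambda\ell}\Big\}\le16K^2 .
\end{gathered}
\end{equation}
Assume, for a contradiction, that $W_M>W_0/2$. By \eqref{id1} the energy is
nonincreasing, so $W_0>0$. After scaling the residuals we may take $W_0=1$.
Lemma \ref{equiv} and \eqref{id1} then give
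$$
\tfrac12<W_k\le1,\quad |p_k|^2+|q_k|^2\le2,\quad |p_k|_\cA^2+|q_k|_\cD^2\le1,
\quad \sum_{k<M}\big(|\bar p_k|_\cA^2+|\bar q_k|_\cD^2\big)\le\tfrac14 .
$$
In particular $|u|,|v|\le\sqrt2$ and $|u|_\cA\le1$. The vector $\bar p_k$ is a
multiple of $\hat A^{1/2}(r_k+r_{k+1})$, so the last inequality of
\eqref{test} yields $|\bar p_k|_\cA^2\ge\omega\hat\lambda|\bar p_k|^2$. Hence
\begin{equation}\label{pbar}
\sum_{k<M}|\bar p_k|^2\le\frac M{32}.
\end{equation}

Write $X=X_M$ and $Y=Y_M$. Then $X=\sum_{k<M}\bar p_k+(p_0-p_M)/2$, and
likewise for $Y$. By the Cauchy--Schwarz inequality and $M\ge100$,
$$
|X|\le\frac M{\sqrt{32}}+\sqrt2,\qquad
\big(|X|_\cA^2+|Y|_\cD^2\big)^{1/2}\le\frac{\sqrt M}2+1\le\frac35\sqrt M .
$$
To estimate $Y$, note that
$\cB^t\cA^{-1}\cB+\cD=\tau\hat S^{-1/2}S\hat S^{-1/2}\ge\tau\ell I$ and
$\cA\ge\omega\lambda I$. With the first relation in \eqref{sum},
$$
\sqrt{\tau\ell}\,|Y|\le\big(|\cB Y|_{\cA^{-1}}^2+|Y|_\cD^2\big)^{1/2}
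\le\big(|X|_\cA^2+|Y|_\cD^2\big)^{1/2}+\frac{|p_0-p_M|}{\sqrt{\omega\lambda}} .
$$
So \eqref{three} gives $|Y|\le\frac65\sqrt{KM}+8\sqrt2\,K$. Inserting these
bounds and \eqref{pbar} into \eqref{id2}, we obtain
\begin{align*}
\frac M2&<\frac M{16}+\Big(\frac M4+2\Big)+\frac35\sqrt M
+\Big(\frac{6\sqrt2}5\sqrt{KM}+16K\Big)\\
&\le\frac{5M}{16}+2.4\sqrt{KM}+18K\le0.4775\,M,
\end{align*}
which is impossible.
\end{proof}

Call iteration $i$ a {\it reset} if its test fails or if it doubles $M$. The
parameters can change only after a reset. We measure the change by
$$
J_i=\max\Big\{\frac{\omega_{i+1}}{\omega_i},\frac{\omega_i}{\omega_{i+1}}\Big\}
\max\Big\{\frac{\tau_{i+1}}{\tau_i},\frac{\tau_i}{\tau_{i+1}}\Big\}\ge1 .
$$

\begin{lem}\label{resets}
For all $i$,
\begin{equation}\label{range}
\frac1{100K^2}\le\omega_i\lambda\le\frac14,\qquad
\frac1{128K^2}\le\tau_i\ell\le25K^2,
\end{equation}
\begin{equation}\label{Jbound}
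\max\{\omega_ia_i,\ \tau_id_i,\ \omega_i\tau_ib_i\}\le J_i .
\end{equation}
Moreover $\prod_iJ_i\le(2K)^C$, and there are at most $C\log(2K)$ resets.
\end{lem}

\begin{proof}
By \eqref{rule}, \eqref{hats} and $1\le M<800K$,
$$
4\lambda\le\frac1{\omega_i}\le\max\Big\{4\lambda_0,\frac{M\hat\lambda}8\Big\}
\le100K^2\lambda,
$$
$$
\frac{\ell}{25K^2}\le\frac{\max\{\hat d,\hat b/\lambda\}}{12.5K^2}
\le\frac1{\tau_i}\le128K^2\ell .
$$
This is \eqref{range}. Let $M_i$ be the value of $M$ in Step 1 of iteration
$i$. The numbers $\hat a,\hat b,\hat d,M$ never decrease, and $\hat\lambda$
never increases. Therefore the three sequences
$$
M_i,\qquad \frac{M_i}{\tau_i}=\max\Big\{4M_i\hat d,\frac{64\hat b}{\hat\lambda}\Big\},
\qquad \frac{M_i}{\omega_i\tau_i}=\max\Big\{4\hat a\frac{M_i}{\tau_i},8M_i\hat b\Big\}
$$
are nondecreasing. By \eqref{range}, each grows in total by a factor of at
most $(2K)^C$. Both $\tau_i$ and $\omega_i$ are quotients of two of these
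sequences. Hence $\sum_i\log J_i\le C\log(2K)$.

If the test holds at $i$, then \eqref{Jbound} is clear. If it fails, Step 3
and \eqref{rule} ensure that $\omega_{i+1}a_i\le\frac14$,
$\tau_{i+1}d_i\le\frac14$ and $\omega_{i+1}\tau_{i+1}b_i\le\frac18$. Thus
$$
\omega_ia_i\le J_i/4,\qquad \tau_id_i\le J_i/4,\qquad \omega_i\tau_ib_i\le J_i/8 .
$$
This proves \eqref{Jbound}. It also shows that $J_i>2$ whenever one of the
first three inequalities in \eqref{test} fails, so this happens at most
$C\log(2K)$ times. A failure of the fourth inequality at least halves
$\hat\lambda\in[\lambda/2,\lambda_0]$, and so occurs at most $\log_2(2K)$
times. Finally, $M$ is doubled at most $\log_2(800K)$ times.
\end{proof}

The next lemma bounds the damage done by a step with unsuitable parameters.

\begin{lem}\label{growth}
For all $i$ we have $R_{i+1}\le34(J_iJ_{i+1})^4R_i$ and
\begin{equation}\label{RE}
(2K)^{-C}E_i\le R_i\le(2K)^CE_i .
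\end{equation}
\end{lem}

\begin{proof}
Let $F_i=|f_i|_{\hat A^{-1}}$ and $G_i=|g_i|_{\hat S^{-1}}$. Take the inner
products of the equations \eqref{res} with $r_{i+1}$ and $s_{i+1}$
respectively. The Cauchy--Schwarz inequality gives
\begin{align*}
F_{i+1}&\le(1+\omega_i\sqrt{a_ia_{i+1}})F_i+\tau_i\sqrt{b_i}\,G_i,\\
G_{i+1}&\le(1+\tau_i\sqrt{d_id_{i+1}})G_i+\omega_{i+1}\sqrt{b_{i+1}}\,F_{i+1}.
\end{align*}
With $J=J_iJ_{i+1}$ and \eqref{Jbound}, it follows that
$$
\sqrt{\omega_{i+1}}\,F_{i+1}\le3J\sqrt{R_i},\qquad
\sqrt{\tau_{i+1}}\,G_{i+1}\le2J\sqrt{R_i}+\sqrt{J\omega_{i+1}}\,F_{i+1}
\le5J^2\sqrt{R_i}.
$$
This proves the first claim.

By \eqref{range} and \eqref{Sbound}, $R_i$ is equivalent to
$|f_i|_{A^{-1}}^2+|g_i|_{S^{-1}}^2$ within a factor $(2K)^C$. Since
$0<\omega_i\lambda_0\le K/4$, we have $|w_i|_A\le K|f_i|_{A^{-1}}$. Then
\eqref{err} and \eqref{Bbound} give
$$
\big|\,|g_i|_{S^{-1}}-|e_i^y|_S\big|\le K|f_i|_{A^{-1}},\qquad
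\big|\,|f_i|_{A^{-1}}-|e_i^x|_A\big|\le|e_i^y|_S ,
$$
and \eqref{RE} follows.
\end{proof}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For every
system \eqref{saddle}, all spd matrices $\hat A$ and $\hat S$, and all
starting vectors, the iterates of Algorithm 2 satisfy
$$
E_i\le(2K)^C\,2^{-i/(800K)}E_0,\qquad i=0,1,2,\dots
$$
In particular, for $0<\varepsilon<1$ we have $E_i\le\varepsilon^2E_0$ after
$O(K\log(2K/\varepsilon))$ iterations. The parameters change at most
$C\log(2K)$ times.
\end{thm}

\begin{proof}
Fix $i$, and let $N\le C\log(2K)$ be the total number of resets. The indices
in $\{0,\dots,i\}$ that are not resets form at most $N+1$ maximal runs of
consecutive integers.

On such a run $j,\dots,k$ the parameters and $M$ are constant, and every test
holds. The first comparison window starts at $j$, because $j=0$ or $j-1$ is a
reset. By \eqref{id1} the energy is nonincreasing along the run. Since $M$ is
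not doubled there, the energy is at least halved every $M$ steps. Lemmas
\ref{equiv} and \ref{window} now give
$$
R_k\le2W_k\le2\cdot2^{-\lfloor(k-j)/M\rfloor}W_j\le5\cdot2^{-(k-j)/(800K)}R_j .
$$
At most $2N$ steps $l\to l+1$ do not lie inside a run. For each of them Lemma
\ref{growth} gives $R_{l+1}\le68(J_lJ_{l+1})^4\,2^{-1/(800K)}R_l$.
Multiplying all these estimates and using Lemma \ref{resets},
$$
R_i\le5^{N+1}68^{2N}\Big(\prod_lJ_l\Big)^8\,2^{-i/(800K)}R_0
\le(2K)^C2^{-i/(800K)}R_0 .
$$
The theorem follows from \eqref{RE}.
\end{proof}

{\bf The rate in terms of condition numbers}. We now bound $K$ by more
familiar quantities.

\begin{cor}\label{cor}
For every $D$ we have $K\le\max\{\kappa_1,\kappa_S\}$. If $D=0$, then
$$
K\le\max\Big\{\kappa_1,\ \sqrt{\kappa_1\min\{\kappa_2,\kappa_S\}}\Big\}.
$$
\end{cor}

\begin{proof}
From $B^t\hat A^{-1}B\le\lambda_0S$ and $D\le S$ we obtain
$\bar b/(\lambda\ell)\le\kappa_1\kappa_S$ and $\bar d/\ell\le\kappa_S$. If
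$D=0$, then $\bar d=0$, $\bar b$ is the largest eigenvalue of $\hat S^{-1}H$,
and $S\ge H/\lambda_0$. So also $\bar b/(\lambda\ell)\le\kappa_1\kappa_2$.
\end{proof}

\begin{rem}\label{compare}
The rate $\rho$ in \cite[Theorem 3.2]{IXZ} satisfies $\rho>\alpha$ and
$1-\rho\le\theta_i\delta_1(1-\beta)$, with $\theta_i$ subject to \eqref{old}.
Hence
$$
\frac2{1-\rho}\ge\max\Big\{\kappa_1,\
\kappa_2\frac{\delta_2}{\delta_1}\big(1+c_1(\kappa_1-1)\big)\Big\}
\ge\max\{\kappa_1,\kappa_S\}\ge K .
$$
For $D=0$ one has $c_1=1$ and $\delta_2/\delta_1=\kappa_1$, so that
$2/(1-\rho)\ge\kappa_1^2\kappa_2\ge K^2$.

This is a comparison of orders. Our absolute constants are not optimized.
Also, the estimate in \cite{IXZ} is a contraction at every step, whereas
Theorem \ref{main} allows transient growth by a power of $K$.
\end{rem}

\section{Line-search parameters}

We return to Algorithm 1 and determine how far \eqref{old} can be relaxed. We
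use the error measure of \cite{IXZ},
$V_i=\alpha|f_i|_{A^{-1}}^2+|e_i^y|_S^2$. A condition of the same type as
\eqref{new} below is known for constant parameters \cite{NS}.

\begin{thm}\label{rangethm}
Let $0\le\eta<1$. Suppose that in Algorithm 1 we have $\theta_i\ge0$ and
\begin{equation}\label{new}
\tau_i\ip{(\kappa_1B^tA^{-1}B+D)s_i}{s_i}\le2(1-\eta)\ip{g_i}{s_i}.
\end{equation}
Then $|e_{i+1}^x|_A^2\le2V_i$ and
$$
V_{i+1}\le\Big(1-\eta\min\Big\{\frac1{6\kappa_1},\frac{\tau_i\ell}2\Big\}\Big)V_i .
$$
Condition \eqref{old} implies \eqref{new} for some $\eta>0$. For $D=0$,
\eqref{new} holds whenever $\theta_i\le2(1-\eta)\lambda/\kappa_1$, with no
factor $1+\beta$.
\end{thm}

\begin{proof}
Put $F=|f_i|_{A^{-1}}$, $z=\tau_is_i$ and $t=|Bz|_{A^{-1}}$. The classical
steepest descent estimate gives $|w_i|_A\le\alpha F$. With \eqref{err} and
\eqref{Bbound} this implies $|e_{i+1}^x|_A^2\le2V_i$ and
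$V_i\le3\alpha F^2+2|g_i|_{S^{-1}}^2$.

Since $f_{i+1}=Aw_i-Bz$, $e_{i+1}^y=e_i^y-z$ and $Se_i^y=g_i+B^tw_i$,
$$
V_{i+1}-V_i\le-\alpha(1-\alpha^2)F^2+2\alpha(1+\alpha)Ft
+(1+\alpha)t^2+|z|_D^2-2\ip{g_i}{z}.
$$
Let $\zeta=1-\eta/2$. By Young's inequality,
$$
2\alpha(1+\alpha)Ft\le\zeta\alpha(1-\alpha^2)F^2
+\frac{\alpha(1+\alpha)}{\zeta(1-\alpha)}t^2 .
$$
Using $1-\alpha^2\ge1/\kappa_1$ and then \eqref{new}, we obtain
$$
V_{i+1}-V_i\le-\frac{\eta\alpha F^2}{2\kappa_1}
+\frac{\kappa_1t^2+|z|_D^2}{\zeta}-2\ip{g_i}{z}
\le-\frac{\eta\alpha F^2}{2\kappa_1}-\eta\ip{g_i}{z}.
$$
As $\ip{g_i}{z}\ge\tau_i\ell|g_i|_{S^{-1}}^2$, the contraction estimate follows.

Now let $\gamma=\theta_i(1+\beta)\delta_2$. In \cite{IXZ}, Lemma 2.3 and the
definition of $c_1$ provide an spd matrix $Q_i$ with $Q_iz=g_i$,
$S\le\gamma Q_i$ and $B^tA^{-1}B\le c_1\gamma Q_i$. Hence
$\kappa_1t^2+|z|_D^2\le\gamma(1+c_1(\kappa_1-1))\ip{g_i}{z}$, so \eqref{old}
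implies \eqref{new}. The last claim follows from $B^tA^{-1}B\le H/\lambda$.
\end{proof}

The factor $1/\kappa_1$ in this range cannot be removed.

\begin{thm}\label{diverge}
For every $\kappa\ge500$ there are a system with $D=0$, $\lambda=1$,
$\kappa_1=\kappa$, $\kappa_2=1$, a starting point, and damping factors
$0\le\theta_i\le2000/\kappa$, for which the iterates of Algorithm 1 are
unbounded.
\end{thm}

\begin{proof}
Take $A={\rm diag}(1,\kappa)$, $B=(1,0)^t$, $\hat A=I$, $\hat S=1$, and zero
right-hand sides. Let $\xi$ be the first component of the current
$x$-iterate, let $(\phi,\psi)$ be the current residual of the first block
equation, and put $t=|\phi/\psi|$. The update of $x$ uses
$\omega=(t^2+1)/(t^2+\kappa)$ and maps
$$
\xi\mapsto\xi+\omega\phi,\qquad \phi\mapsto(1-\omega)\phi,\qquad t\mapsto1/t .
$$
The update of $y$ maps $\phi\mapsto\phi-\theta\xi$ and leaves $\xi,\psi$
unchanged. Put $h=500/\kappa\le1$, and start from a state with
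\begin{equation}\label{state}
t=1,\qquad \xi=-1,\qquad 0<\phi\le1 .
\end{equation}

As long as $\phi<4$, we perform double steps as follows. Let
$\delta=\min\{\phi,h\}$ and $\sigma=1+\delta/\phi\le2$. In two successive
iterations choose $\theta$ so that the update of $y$ multiplies $\phi$ by
$\sigma$. The ratio $t$ runs through the values $1,1,\sigma,1/\sigma,1$, and
the two values of $\omega$ are at most $2/\kappa$ and $5/\kappa$. Note that
$\phi\le4\delta/h$, that is, $\phi/\kappa\le\delta/125$. The new value of
$\phi$ is therefore at least
$$
(\phi+2\delta)(1-7/\kappa)\ge\phi+2\delta-21\phi/\kappa\ge\phi+\delta ,
$$
while $\xi$ increases by at most $12\phi/\kappa\le\delta/10$. So $\phi\ge4$
is reached after finitely many double steps, and their values of $\delta$ sum
to at most $4+h\le5$. Hence $-1\le\xi\le-1/2$ throughout. Each update of $y$
raises $\phi$ by at most $2\delta\le2h$, so it requires $0<\theta\le4h$.

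Next take $\theta=0$. Then $t$ stays equal to $1$, $\phi$ tends to zero
through positive values, and $\xi+\phi\ge3$ is constant. Eventually an update
of $x$ produces $\xi\ge2$ and $\phi\le h\xi$. In that iteration take
$\theta=2\phi/\xi\le2h$, which reverses the sign of $\phi$. The state is now a
multiple of a state \eqref{state}, by a factor of modulus at least $2$. The
iteration is homogeneous, so the cycle can be repeated indefinitely.
\end{proof}

\begin{rem}
Within its guaranteed range, Algorithm 1 really is slower than Algorithm 2.
In the system above take $B=(0,1)^t$ instead, and let the first component of
$x_0$ be zero. Every update of $x$ is then an exact solve, and
$e_{i+1}^y=(1-\theta_i/\kappa)e_i^y$. For $\theta_i\le2/\kappa$ this requires
order $\kappa^2$ steps per digit, whereas $K=\kappa$.
\end{rem}

\section{Lower bounds}

Each of the three terms of $K$ is unavoidable for constant parameters.

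\begin{thm}\label{lower1}
Let $k_1,k_2\ge1$, and let $k_3=0$ or $k_3\ge1$. There are a system and
preconditioners for which the three terms in \eqref{K} equal $k_1,k_2,k_3$,
and for which \eqref{iter} has spectral radius $\rho\ge1-8/K$ for all real
constants $\omega,\tau$.
\end{thm}

\begin{proof}
Let $\hat A=I$ and $\hat S=I$. Form the direct sum of
\begin{itemize}
\item two scalar systems with $(A,B,D)=(1,1,0)$ and $(1,k_2,0)$;
\item two uncoupled $x$-unknowns with $A=1$ and $A=k_1$;
\item if $k_3\ge1$, one uncoupled $y$-unknown with $D=k_3$.
\end{itemize}
Then $\lambda=\ell=1$, $\kappa_1=k_1$, $\bar b=k_2^2$ and $\bar d=k_3$. The
block $(1,k,0)$ has the characteristic polynomial
$\pi_k(z)=z^2-(2-\omega-\omega\tau k^2)z+1-\omega$.

Suppose that $\rho<1$. The uncoupled unknowns force $0<\omega<2/k_1$ and
$\tau k_3<2$, and they give $\rho\ge1-\omega$. From $\pi_{k_2}(\pm1)>0$ we
get $0<\omega\tau<4/k_2^2$. If $\omega\ge4\tau$, then
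$$
\pi_1(1-2\tau)=4\tau^2-\omega\tau-2\omega\tau^2<0<\pi_1(1),
$$
so $\rho\ge1-2\tau$. In all cases $1-\rho\le\min\{\omega,4\tau\}$. This
minimum is at most $\omega$, $2\sqrt{\omega\tau}$ and $4\tau$, hence at most
$8/K$.
\end{proof}

For variable parameters we adapt the classical chain construction of
Nemirovski and Nesterov; see \cite{Nes04} and, for saddle points, \cite{KB}.

\begin{thm}\label{lower2}
Let $k_1,k_S\ge5$ and $m\ge2$. There are a system with $n=m$ and $D=0$, and
preconditioners with $\kappa_1\le k_1$ and $\kappa_S\le k_S$, such that for
every sequence $(\omega_i,\tau_i)$ the iteration \eqref{iter} started from
zero satisfies
$$
E_i\ge\frac1{2k_S}\Big(1-\frac{3}{\sqrt{k_1k_S}}\Big)^{2i}E_0,
\qquad 0\le i\le m/2 .
$$
\end{thm}

\begin{proof}
Put $\mu=4/(k_1-1)$ and $\varrho=1-\sqrt{\mu/(k_S-1)}$. Then
$1>\varrho\ge1-3/\sqrt{k_1k_S}>0$. Let $B$ be lower bidiagonal, with $1$ on
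the diagonal and $-\varrho$ below it. Let $A=BB^t+\mu I$ and
$\hat A=\hat S=I$. The singular values $\sigma$ of $B$ lie in $[1-\varrho,2]$,
and the eigenvalues of $S$ are $\sigma^2/(\sigma^2+\mu)$. Hence
$\kappa_1\le1+4/\mu=k_1$ and $\kappa_S\le1+\mu/(1-\varrho)^2=k_S$.

For $f=(1,0,\dots,0)^t$ and $g=0$, the solution is $x=0$,
$y=(1,\varrho,\dots,\varrho^{m-1})^t$. By induction, only the first $i$
components of $x_i$ and $y_i$ can be nonzero. Therefore
$|e_i^y|^2\ge\varrho^{2i}|y|^2/2$ for $i\le m/2$. Passing to the $S$-norm
loses at most the factor $k_S$.
\end{proof}

For $k_S\ge k_1$, Corollary \ref{cor} gives $K\le\sqrt{k_1k_S}$ on this class.
There the order of Algorithm 2 is optimal among all choices of the parameters,
constant or not. When the first or the third term of \eqref{K} dominates, we
claim optimality only in comparison with constant parameters.

\section{Applications}

We illustrate Corollary \ref{cor} with two standard situations on a mesh of
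size $h$.

For the Stokes problem with a uniformly stable or stabilized discretization,
the pressure mass matrix gives $\kappa_S=O(1)$. With the Jacobi
preconditioner for $A$, $\kappa_1$ is of order $h^{-2}$. Algorithm 2 then
needs $O(h^{-2}\log(1/(h\varepsilon)))$ iterations. For $D=0$, the estimate of
\cite{IXZ} is of order at least $h^{-4}$ per digit, by Remark \ref{compare}.

For a mixed discretization of the Poisson equation, $A$ is a mass matrix and
$D=0$. Diagonal preconditioners give $\kappa_1=O(1)$, with $\kappa_2$ of order
$h^{-2}$. Algorithm 2 needs $O(h^{-1}\log(1/(h\varepsilon)))$ iterations,
against order $h^{-2}$ per digit in \cite{IXZ}.

In both cases the algorithm is given none of these estimates. All statements
in this paper refer to exact arithmetic, and we report no numerical
experiments.

\begin{thebibliography}{99}\small
\bibitem{BPW} Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, On generalized
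successive overrelaxation methods for augmented linear systems, Numer. Math.
102 (2005), 1--38.
\bibitem{BGL} M. Benzi, G. H. Golub and J. Liesen, Numerical solution of
saddle point problems, Acta Numer. 14 (2005), 1--137.
\bibitem{BPV} J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Analysis of the
inexact Uzawa algorithm for saddle point problems, SIAM J. Numer. Anal. 34
(1997), 1072--1092.
\bibitem{CDY} X. Chang, J. Deng and J. Yang, A line-search-free adaptive
primal-dual algorithm via time-decoupled multiplier updates for structured
nonbilinear saddle-point problems, arXiv:2612.06654.
\bibitem{CW} L. Chen and Y. Wu, Convergence analysis for a class of iterative
methods for solving saddle point systems, arXiv:1710.03409.
\bibitem{EG} H. C. Elman and G. H. Golub, Inexact and preconditioned Uzawa
algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994),
1645--1661.
\bibitem{Fer} O. Fercoq, Monitoring the convergence speed of PDHG to find
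better primal and dual step sizes, arXiv:2403.19202.
\bibitem{Gold} T. Goldstein, M. Li, X. Yuan, E. Esser and R. Baraniuk,
Adaptive primal-dual hybrid gradient methods for saddle-point problems,
arXiv:1305.0546.
\bibitem{HZ01} Q. Hu and J. Zou, An iterative method with variable relaxation
parameters for saddle-point problems, SIAM J. Matrix Anal. Appl. 23 (2001),
317--338.
\bibitem{HZ02} Q. Hu and J. Zou, Two new variants of nonlinear inexact Uzawa
algorithms for saddle-point problems, Numer. Math. 93 (2002), 333--359.
\bibitem{HZ06} Q. Hu and J. Zou, Nonlinear inexact Uzawa algorithms for linear
and nonlinear saddle-point problems, SIAM J. Optim. 16 (2006), 798--825.
\bibitem{IXZ} K. Ito, H. Xiang and J. Zou, An inexact Uzawa algorithm for
generalized saddle-point problems and its convergence, arXiv:1408.5547.
\bibitem{KMZ} S. Ke, S. Mei and J. Zhang, Efficient parameter-free first-order
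methods for nonsmooth composite minimax optimization, arXiv:2609.25752.
\bibitem{KB} D. Kovalev and E. Borodich, On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and
optimal algorithms, arXiv:2411.14601.
\bibitem{LZ} J. Lu and Z. Zhang, A modified nonlinear inexact Uzawa algorithm
with a variable relaxation parameter for the stabilized saddle point problem,
SIAM J. Matrix Anal. Appl. 31 (2010), 1934--1957.
\bibitem{MP} Y. Malitsky and T. Pock, A first-order primal-dual algorithm with
linesearch, arXiv:1608.08883.
\bibitem{Nes04} Y. Nesterov, Introductory Lectures on Convex Optimization,
Kluwer, 2004.
\bibitem{Nes13} Y. Nesterov, Gradient methods for minimizing composite
functions, Math. Program. 140 (2013), 125--161.
\bibitem{NS} M. Neum\"uller and I. Smears, Time-parallel iterative solvers for
parabolic evolution equations, arXiv:1802.08126.
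\bibitem{Notay} Y. Notay, Convergence of some iterative methods for symmetric
saddle point linear systems, SIAM J. Matrix Anal. Appl. 40 (2019), 122--146.
\bibitem{Sam} A. A. Samarskii, The Theory of Difference Schemes, Marcel
Dekker, 2001.
\bibitem{ZWLG} G. Zhang, Y. Wang, L. Lessard and R. Grosse, Near-optimal local
convergence of alternating gradient descent-ascent for minimax optimization,
arXiv:2102.09468.
\bibitem{Zul} W. Zulehner, Analysis of iterative methods for saddle point
problems: a unified approach, Math. Comp. 71 (2002), 479--505.
\end{thebibliography}

\end{document}
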